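# Sharp Hölder Stability of the Basic Trust-Region Method with Cauchy Points at Nonsingular Minimizers of $C^{2,1}$ Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** It is determined how far two iterative sequences of the Basic Trust-Region Algorithm with Cauchy points can separate near a nonsingular local minimizer of a function with Lipschitz Hessian. If the largest Hessian eigenvalue exceeds the sum of the two smallest distinct ones, then the worst separation of sequences started $\varepsilon$ apart has the exact order $\varepsilon^\theta$, where $\theta<1$ is an explicit function of the spectrum. For all other spectra, the order is $\varepsilon$ up to a logarithmic factor, which is absent for quadratic functions and is attained by a cubic one. If the Hessian is only Hölder continuous, every Hölder estimate can fail.

**Keywords** Basic trust-region method · Cauchy point · Dependence on the initial point · Hölder stability · Lower bound

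**Mathematics Subject Classification** 90C30 · 65K05 · 37C75

## 1 Introduction

The Trust-Region Method [1] is a standard tool of smooth optimization, and the Cauchy point is its simplest step rule.

Muoi and Yen [2, Theorem 3.1] proved that the Basic Trust-Region Algorithm (BTR Algorithm) with Cauchy points is locally stable and R-linearly convergent near a nonsingular local minimizer $x_*$ of a $C^2$ function. Their proof gives the Lipschitz estimate
$$\sup_k\|x_k-x_*\|\le C\|x_0-x_*\|.$$
Rebjock and Boumal [3, Theorem 4.9] later obtained linear convergence near possibly nonisolated minimizers under the Polyak–Łojasiewicz condition.

The above estimate compares an iterative sequence with the constant one. We will find how far it extends to two arbitrary iterative sequences $\{x_k\}$ and $\{y_k\}$ near $x_*$. For the gradient method with a small constant step, nothing is lost, because the iteration is locally nonexpansive. For the BTR Algorithm, the answer depends on a triangle inequality.

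Suppose that $\nabla^2f$ is Lipschitz near $x_*$, and let $0<\lambda_1<\dots<\lambda_r$ be the distinct eigenvalues of $\nabla^2f(x_*)$. If $\lambda_r>\lambda_1+\lambda_2$, then, for *every* such $f$, the largest value of $\sup_k\|x_k-y_k\|$ over nearby initial points with $\|x_0-y_0\|\le\varepsilon$ has the exact order $\varepsilon^\theta$, where
$$\theta=\min_{1<j<r}\ \frac{\log\dfrac{\lambda_j+\lambda_1}{\lambda_j-\lambda_1}}{\log\dfrac{2\lambda_r-\lambda_j-\lambda_1}{\lambda_j-\lambda_1}}<1. \tag{1}$$
Among spectra with condition number $\kappa=\lambda_r/\lambda_1\to\infty$, the smallest exponent is asymptotic to $3.591\ldots/\kappa$. For the spectra not covered by (1), we obtain a Lipschitz estimate if $\kappa\le2$ or $f$ is quadratic. In general, these spectra cost an extra factor $|\log\varepsilon|^{\log_2(\kappa-1)}$ at most, and a cubic function attains it. The Lipschitz assumption on the Hessian cannot be replaced by Hölder continuity of any order less than one.

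The closest earlier work concerns steepest descent on quadratic functions. Akaike [4] and Forsythe [5] showed that the normalized gradients approach a cycle of period two, and we will use their monotone variance. The stable and unstable cycles are described in [4] and by Pronzato, Wynn and Zhigljavsky [6, Theorem 5]. Those results concern directions. They do not quantify the separation of the iterates, which shrink while their directions separate.

Sensitivity of faster variants of steepest descent was examined by van den Doel and Ascher [7]. Our modulus is a version, uniform in $k$, of the *initialization stability* of Attia and Koren [8]. They proved exponential amplification of perturbations for Nesterov's method on a nonquadratic convex function; see [9] for mirror descent. Here, amplification occurs already for a strongly convex quadratic function of three variables. We know of no earlier determination of the modulus for Cauchy steps, even in the quadratic case.

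Section 2 describes the algorithm and gives an illustrative example. Section 3 proves the upper and lower bounds and ends with two examples on their sharpness. Section 4 contains some final comments.

## 2 The Basic Trust-Region Algorithm

Let $f:\mathbb R^n\to\mathbb R$ be of class $C^2$. At an iterate $x_k$, put $g_k=\nabla f(x_k)$ and
$$m_k(x)=f(x_k)+\langle g_k,x-x_k\rangle+\tfrac12\langle x-x_k,\nabla^2f(x_k)(x-x_k)\rangle .$$
We use the algorithm of [1, p. 116] in the form studied in [2].

**The BTR Algorithm:**

**Step 0.** Fix $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$. Set $k=0$.

**Step 1.** If $g_k=0$, let all later iterates equal $x_k$. Otherwise, let the Cauchy point $x_k^C$ minimize $m_k$ on $\{x_k-tg_k: 0\le t\le\Delta_k/\|g_k\|\}$.

**Step 2.** Put $\rho_k=\dfrac{f(x_k)-f(x_k^C)}{m_k(x_k)-m_k(x_k^C)}$. Take $x_{k+1}=x_k^C$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ if not.

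**Step 3.** Pick $\Delta_{k+1}$ in $[\Delta_k,+\infty[$, $[\gamma_1\Delta_k,\Delta_k]$ or $[\gamma_1\Delta_k,\gamma_2\Delta_k]$, according as $\rho_k\ge\eta_2$, $\eta_1\le\rho_k<\eta_2$ or $\rho_k<\eta_1$. Return to Step 1 with $k+1$ in place of $k$.

Throughout, $x_*=0$ is a *nonsingular local minimizer*, that is, $\nabla f(0)=0$ and $A:=\nabla^2f(0)\succ0$. The eigenspace of $A$ for an eigenvalue $\lambda$ is denoted by $E_\lambda$.

For $H\succ0$, put $\Phi(H,g)=\|g\|^2g/\langle g,Hg\rangle$ and $\Phi(H,0)=0$. Near the origin, an accepted step that is not cut by the trust region maps $x$ to
$$T(x)=x-\Phi(\nabla^2f(x),\nabla f(x)).$$
We will work with the variable $z=Ax$ and the maps
$$F(z)=AT(A^{-1}z),\qquad G(z)=z-A\Phi(A,z).$$
Thus $F=G$ if $f$ is quadratic. Powers such as $F^k$ and $G^2$ denote iterates. The map $G$ is homogeneous of degree one and smooth outside the origin, hence Lipschitz.

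For a unit vector $u$, define
$$\mu=\mu(u)=\langle Au,u\rangle,\qquad s=s(u)=\|(A-\mu I)u\|.$$
Both functions are Lipschitz on the unit sphere, and we extend them homogeneously with degree zero. Then $\|G(u)\|=s/\mu$ and
$$DG(u)=I-\frac A\mu+\frac2{\mu^2}\,Au\,\big((A-\mu I)u\big)^{\top}. \tag{2}$$

If $s>0$, put $u'=G(u)/\|G(u)\|=(\mu I-A)u/s$, $\mu'=\mu(u')$ and $s'=s(u')$. The following computation is classical [4, 5]. We have $\langle u',u\rangle=0$, and so
$$\langle(\mu'I-A)u',u\rangle=\langle u',(\mu I-A)u\rangle=s.$$
Hence $s'\ge s$, the vector $u''=(u')'$ is defined, and $\langle u'',u\rangle=s/s'$. Therefore,
$$d(u):=s'-s=\tfrac12s'\|u''-u\|^2\ge0. \tag{3}$$
Finally, $G^2(u)=Q(A)u$, where
$$Q(\lambda)=\Big(1-\frac\lambda\mu\Big)\Big(1-\frac\lambda{\mu'}\Big)=1-\frac{\lambda(\mu+\mu'-\lambda)}{\mu\mu'} . \tag{4}$$

*Example 2.1* Let $f(x)=\frac12\langle Ax,x\rangle$ with $A=\operatorname{diag}(1,2,6)$, and take $x_0=(2,1,0)$, $\Delta_0=2$. Every step has $t=2/3$, and $x_k=3^{-k}(2,(-1)^k,0)$. To first order, a perturbation of the third coordinate is multiplied at each step by $1-6t=-3$. One therefore expects a perturbation $\varepsilon$ to grow until $3^k\varepsilon\approx3^{-k}$, that is, to the size $\sqrt\varepsilon$. Formula (1) indeed gives $\theta=1/2$.

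The condition number alone does not determine the outcome. By Theorem 3.1 below, the quadratic function with spectrum $\{1,99,100\}$ admits a Lipschitz estimate, whereas the spectrum $\{1,44,100\}$ gives $\theta\approx0.035$.

## 3 Sharp Stability Estimates

**Definition 3.1** For $0<\varepsilon\le\delta$, the *stability modulus* $\omega(\delta,\varepsilon)$ is the supremum of $\|x_k-y_k\|$ over all $k\ge0$ and all pairs of sequences generated by the BTR Algorithm with $x_0,y_0\in\bar B(0,\delta)$ and $\|x_0-y_0\|\le\varepsilon$.

**Definition 3.2** For eigenvalues $a<b<\lambda$ of $A$ with $\lambda>a+b$, put
$$P(a,b,\lambda)=\log\Big(\frac{2\lambda}{a+b}-1\Big)\Big/\log\frac{b+a}{b-a}>0 .$$
Let $p$ be the largest of these numbers, with $p=0$ if there is no such triple. Set
$$\theta=\frac1{1+p},\qquad \beta=\log_2\max\{1,\kappa-1\}.$$

Note that $p>0$ if and only if $r\ge3$ and $\lambda_r>\lambda_1+\lambda_2$. Since $P$ decreases in $a$ and increases in $\lambda$, the maximum is then attained with $a=\lambda_1$ and $\lambda=\lambda_r$. So $\theta$ agrees with (1).

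Below, $c$ and $C$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ may depend on $f$ and on thresholds fixed earlier, but not on initial points or iteration counts. We write
$$\operatorname{lip}\Psi(z)=\limsup_{w\to z}\frac{\|\Psi(w)-\Psi(z)\|}{\|w-z\|}.$$
A map with $\operatorname{lip}\Psi\le L$ at every point of a convex set is $L$-Lipschitz there.

The first part of the next lemma is essentially contained in [2]. We use the norm $|z|_*=\langle z,A^{-1}z\rangle^{1/2}$.

**Lemma 3.1** *There is $q<1$ such that, for all $x_0$ near $0$ and all admissible choices of the radii, $x_{k+1}=T(x_k)$ and the vectors $z_k=Ax_k$ satisfy $|z_{k+1}|_*\le q|z_k|_*$.*

*If $\nabla^2f$ is Lipschitz near $0$, then $F(z)=G(z)+O(\|z\|^2)$ and, for small $z\ne0$ and $\|w_1\|,\|w_2\|\le\|z\|/2$,*
$$\|F(z+w_1)-F(z+w_2)-DG(z)(w_1-w_2)\|\le C\Big(\|z\|+\frac{\|w_1\|+\|w_2\|}{\|z\|}\Big)\|w_1-w_2\|. \tag{5}$$

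*Proof* For small $x\neq0$, we have $\|T(x)-x\|=O(\|x\|)<\Delta_0$. The model decrease at $T(x)$ is at least $c\|x\|^2$, and the model error is $o(\|x\|^2)$. So, if the radius is at least $\Delta_0$, the Cauchy point is $T(x)$, the ratio exceeds $\eta_2$, and the radius does not decrease. The Kantorovich estimate $|G(z)|_*\le\frac{\kappa-1}{\kappa+1}|z|_*$ (see [10, Theorem 3.3]) and the relation $F(z)=G(z)+o(\|z\|)$ now give the first part by induction.

Let the Hessian be Lipschitz, and put $g(z)=\nabla f(A^{-1}z)$, $H(z)=\nabla^2f(A^{-1}z)$. Then
$$g(z)=z+O(\|z\|^2),\qquad Dg(z)=I+O(\|z\|),\qquad H(z)=A+O(\|z\|).$$
As $\Phi$ is smooth for $g\ne0$ and homogeneous of degree one in $g$, we get
$$\Phi(H,g)-\Phi(A,z)=O(\|z\|^2),\quad D_g\Phi(H,g)-D_g\Phi(A,z)=O(\|z\|),\quad D_H\Phi(H,g)=O(\|z\|).$$
Hence $F(z)-G(z)=O(\|z\|^2)$ and $\operatorname{lip}(F-G)(z)=O(\|z\|)$. Since the second derivatives of $G$ are $O(1/\|z\|)$, (5) follows. □

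We next examine the cycles of period two. For $\eta\in\,]0,1[$ and a unit vector $u$, put $M_u=I-(1-\eta)uu^\top$.

**Lemma 3.2** *There exist $\eta,q_0\in\,]0,1[$, depending only on $A$, with the following property. Let $a<b$ be eigenvalues, $E=E_a\oplus E_b$, and $u\in E$ a unit vector with $s(u)>0$. Then:*

(a) *$\mu+\mu'=a+b$ and $G^2(u)=\sigma u$, where $0<\sigma:=1-\dfrac{ab}{\mu\mu'}\le\Big(\dfrac{b-a}{b+a}\Big)^2$;*

(b) *$\sigma^p|Q(\lambda)|\le1$ for every eigenvalue $\lambda$ of $A$;*

(c) *$M_uDG^2(u)M_u^{-1}$ leaves $E$ and $E^\perp$ invariant, has norm at most $q_0$ on $E$, and equals $Q(A)$ on $E^\perp$.*

*Proof* (a) The vectors $u,u'$ form an orthonormal basis of the invariant plane spanned by the two spectral components of $u$. Taking the trace of $A$ on this plane gives $\mu+\mu'=a+b$. As $a<\mu<b$, we have $ab<\mu\mu'\le(a+b)^2/4$. By (4), $Q(a)=Q(b)=\sigma$.

(b) Write $Q(\lambda)=1-th$, where
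$$t=1-\sigma\in\Big[\frac{4ab}{(a+b)^2},1\Big[,\qquad h=\frac{\lambda(a+b-\lambda)}{ab}=1+\frac{(\lambda-a)(b-\lambda)}{ab}. \tag{6}$$
If $0\le h<2$, then $|Q(\lambda)|\le1$.

If $h<0$, then $\lambda>a+b$. The quotient $\log(1+t|h|)/(-\log(1-t))$ is nonincreasing in $t$, because its numerator is concave, its denominator is convex, and both vanish at $0$. At $t=4ab/(a+b)^2$, it equals $P(a,b,\lambda)\le p$. This proves (b) in this case.

If $h\ge2$, then $a<\lambda<b$ and
$$h_1:=\frac{(\lambda-a)(b-a-\lambda)}{ab}=h-1-\frac{\lambda-a}b>h-2\ge0 .$$
So $b>a+\lambda$. The inequalities $2(y-1)/(y+1)\le\log y\le y-1$ for $y\ge1$ yield
$$p\ge P(a,\lambda,b)\ge\frac{2(b-a-\lambda)/b}{2a/(\lambda-a)}=h_1>h-2. \tag{7}$$
Hence $|Q(\lambda)|\le1+t(h-2)\le1+tp\le(1-t)^{-p}$.

(c) For $y\perp E$, applying (2) twice gives $DG^2(u)y=Q(A)y$, and $M_u$ is the identity on $E^\perp$. Near $u$ in $E$, we have $G^2(z)=\sigma(z)z$ with
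$$\sigma(z)=1-\frac{ab}{\mu(z)(a+b-\mu(z))}.$$
The gradient $\nabla\sigma(u)\in E$ is orthogonal to $u$ and is bounded in terms of $A$. Thus, on $E$,
$$M_uDG^2(u)M_u^{-1}=\sigma I+\eta\,u\,\nabla\sigma(u)^\top.$$
Since $\sigma\le\big(\frac{\kappa-1}{\kappa+1}\big)^2<1$, it suffices to take $\eta$ small. □

The next two lemmas show that, off these cycles, any extra expansion is paid for by the increment $d(u)$ of the bounded quantity $s$. Both use an elementary fact. Suppose that, relative to an orthogonal splitting into two subspaces, a matrix $B$ has diagonal blocks of norms at most $q_1<1$ and $1+\alpha_1$, with $\alpha_1\geq 0$, and off-diagonal blocks of norms at most $\alpha_2$. Then
$$\|B\|\le1+\alpha_1+\frac{\alpha_2^2}{1-q_1}. \tag{8}$$
Indeed, $\|B\|$ is at most the largest eigenvalue $\nu$ of $\left(\begin{smallmatrix}q_1&\alpha_2\\ \alpha_2&1+\alpha_1\end{smallmatrix}\right)$, which satisfies $\nu\ge1$ and $(\nu-q_1)(\nu-1-\alpha_1)=\alpha_2^2$.

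**Lemma 3.3** *For every $s_*>0$, there is $C$ such that, for all unit vectors $u$ with $s(u)\ge s_*$, the matrix*
$$B(u)=\|G^2(u)\|^p\,M_{u''}DG^2(u)M_u^{-1}$$
*satisfies $\|B(u)\|\le1+Cd(u)$.*

*Proof* We have $ss'(u''-u)=\pi(A)u$, where $\pi(\lambda)=(\lambda-\mu)(\lambda-\mu')-ss'$ is a monic quadratic polynomial with real roots. Let $2\gamma$ be the smallest gap between distinct eigenvalues. At most two eigenvalues lie at distance less than $\gamma$ from a root of $\pi$, and $|\pi|\ge\gamma^2$ at all the others. Hence there is a space $E=E_a\oplus E_b$ such that $u=v+w$, with $v\in E$, $w\perp E$ and, by (3),
$$\|w\|^2\le C\|u''-u\|^2\le Cd(u).$$

Extend $B$ homogeneously with degree zero. It is smooth on $\{z\ne0:s(z)>0\}$. So $B$ and its first two derivatives are bounded on the compact set
$$\{z:\ 1/2\le\|z\|\le1,\ s(z)\ge s_*/2\}.$$
It therefore suffices to prove $\|B(u)\|\le1+C\|w\|^2$ for small $w$. The segment $[v-w,v+w]$ then lies in this compact set.

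By Lemma 3.2, $B(v)$ is block diagonal with respect to $E\oplus E^\perp$, with blocks of norms at most $q_0$ and $1$. The reflection $J$ equal to $I$ on $E$ and to $-I$ on $E^\perp$ commutes with $A$, so $B(Jz)=JB(z)J$. The diagonal blocks of $B(v+tw)$ are thus even functions of $t$. Consequently, the diagonal blocks of $B(u)$ differ from those of $B(v)$ by $O(\|w\|^2)$, while its off-diagonal blocks are $O(\|w\|)$. Now apply (8). □

**Lemma 3.4** *Suppose that $p=0$. There exist $s_*>0$ and $q_1<1$ such that every unit vector $u$ with $s(u)>0$ and $s(u')\le3s_*$ satisfies*
$$\|DG^2(u)\|\le1+Cd(u).$$
*If $\kappa\le2$, then it also satisfies $\|DG^2(u)\|\le q_1$.*

*Proof* There is nothing to prove if $r=1$. So let $r\ge2$ and $\lambda_r\le\lambda_1+\lambda_2$. The span $V$ of the spectral components of $u$ is invariant under $A$ and contains the orthonormal pair $u,u'$. The eigenvalues of $A|_V$ are simple. By Ky Fan's principle [11], the sum of the Rayleigh quotients of two orthonormal vectors is at least the sum of the two smallest eigenvalues. Hence
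$$\mu+\mu'\ge\lambda_1+\lambda_2\ge\lambda_r. \tag{9}$$

Since $s\le s'\le3s_*$, each of $u,u'$ lies within $O(s_*)$ of an eigenline of $A|_V$. For small $s_*$, orthogonality forces these lines to be different. So $\mu,\mu'$ are within $O(s_*)$ of two different eigenvalues $a<b$, in some order. By (2) and (4),
$$DG^2(u)=DG(u')DG(u)=Q(A)+O(s_*),\qquad Q(\lambda)=1-h+O(s_*),$$
with $h$ as in (6). For every eigenvalue $\lambda$, we have $h<2$, since otherwise (7) would give $p>0$. Also, $h>0$ whenever $\lambda<a+b$. Therefore, if $\lambda_r<a+b$, then $\|DG^2(u)\|\le q_1<1$ for small $s_*$. This covers the case $\kappa\le2$.

It remains to consider $\lambda_r=a+b$. For small $s_*$, the norm of $Q(A)$ on $E_{\lambda_r}^\perp$ is bounded by a constant less than $1$, and $Q(\lambda_r)>0$. By (4) and (9), $Q(\lambda_r)\le1$.

Let $\xi,\xi',\xi''$ be the norms of the components of $u,u',u''$ in $E_{\lambda_r}$. Then
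$$\xi'=\frac{\lambda_r-\mu}{s}\,\xi,\qquad \xi''=\frac{\lambda_r-\mu'}{s'}\,\xi',$$
and both numerators exceed $\lambda_1/2$. So $\xi\le\xi'\le Cs'\xi''\le\xi''/2$ for small $s_*$. It follows that $\xi''\le2\|u''-u\|$ and, by (3), that $\xi'^2\le Cd(u)$.

Split $\mathbb R^n=E_{\lambda_r}^\perp\oplus E_{\lambda_r}$. By (2), $DG(u)$ has diagonal blocks $I-A/\mu+O(s_*)$ and $(1-\lambda_r/\mu)I+O(\xi^2)$, and off-diagonal blocks $O(\xi)$. The analogous statement holds for $DG(u')$. Their product has diagonal blocks $Q(A)+O(s_*)$ and $Q(\lambda_r)I+O(\xi'^2)$, and off-diagonal blocks $O(\xi')$. Inequality (8) completes the proof. □

These estimates control the amplification of perturbations along a whole iterative sequence.

**Lemma 3.5** *Let $\nabla^2f$ be Lipschitz near $0$. For all small $z_0$ and all $N$ with $z_N=F^N(z_0)\ne0$,*
$$\operatorname{lip}F^N(z_0)\le\begin{cases}C\,(\|z_0\|/\|z_N\|)^p&\text{if }p>0,\\[2pt] C\,(\log\|z_N\|/\log\|z_0\|)^\beta&\text{if }p=0,\\[2pt] C&\text{if }p=0\text{ and }f\text{ is quadratic.}\end{cases}$$

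*Proof* For $k\le N$, put $t_k=\|z_k\|>0$, $u_k=z_k/t_k$ and $s_k=s(u_k)$. By Lemma 3.1,
$$\sum_kt_k\le Ct_0,\qquad\sum_kt_k^{1/2}\le C,\qquad \frac{t_{k+1}}{t_k}=\frac{s_k}{\mu(u_k)}+O(t_k). \tag{10}$$
Let $v_0\neq0$ be so small that $v_k:=F^k(z_0+v_0)-z_k$ satisfies $\|v_k\|\le t_k^2$ for all $k\le N$. We have to bound $\|v_N\|/\|v_0\|$. By (5), there is a constant $L$ such that
$$v_{k+1}=DG(u_k)v_k+O(t_k\|v_k\|),\qquad\|v_{k+1}\|\le L\|v_k\|. \tag{11}$$

For $k<N$, put $e_k=t_k^2/t_{k+1}$. Then $t_k\le Ce_k$ and $G(z_k)/t_{k+1}=u_{k+1}+O(e_k)$. Hence, whenever $e_k$ is below a fixed small number,
$$s_k>0,\qquad\|u_{k+1}-u_k'\|\le Ce_k,\qquad0\le d(u_k)\le s_{k+1}-s_k+Ce_k. \tag{12}$$

If $p=0$, take $s_*$ from Lemma 3.4. If $p>0$, choose $s_*>0$ with $L(3s_*/\lambda_1)^p\le1$. The upper bound on $t_0$ is chosen last. Let $K$ be the first index with $s_K\ge2s_*$, or $K=N$ if there is none.

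*The indices from $K$ to $N$.* Suppose that $K<N$. If $s_k\ge s_*$, then $e_k\le Ct_k$ by (10), and so $s_{k+1}\ge s_k-Ct_k$ by (12). The total loss is at most $Ct_0\le s_*$. By induction, $s_k\ge s_*$ for $K\le k\le N$. Summing (12) then gives
$$\sum_{K\le k<N}d(u_k)\le C.$$
For $K\le k\le N-2$, we have $z_{k+2}=G^2(z_k)+O(t_k^2)$ and $\|G^2(u_k)\|\ge(s_*/\lambda_r)^2$. Together with (11) and (12), this yields
$$u_{k+2}=u_k''+O(t_k),\qquad\frac{t_{k+2}}{t_k}=\|G^2(u_k)\|(1+O(t_k)),\qquad v_{k+2}=DG^2(u_k)v_k+O(t_k\|v_k\|).$$
By Lemma 3.3, the numbers $W_k=t_k^p\|M_{u_k}v_k\|$ satisfy
$$W_{k+2}\le(1+Cd(u_k)+Ct_k)W_k.$$
Multiplying these inequalities, and using (11) for a possible last single step, we obtain
$$t_N^p\|v_N\|\le Ct_K^p\|v_K\|. \tag{13}$$
This is trivially true if $K=N$.

*The indices below $K$, when $p>0$.* Here $t_{k+1}/t_k\le3s_*/\lambda_1$ by (10). By the choice of $s_*$, the product $t_k^p\|v_k\|$ does not increase. With (13), this proves the first estimate.

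*The indices below $K$, when $p=0$.* Fix a small $e_*>0$. Call $k<K$ *fast* if $e_k>e_*$, and *slow* otherwise.

If $k$ is fast, then $t_{k+1}\le t_k^2/e_*$, so $s_k\le Ct_k$ by (10). Since $\|I-A/\mu\|\le2^\beta$, formulas (2) and (11) give
$$\|v_{k+1}\|\le2^\beta(1+Ct_k)\|v_k\|. \tag{14}$$
If $k$ is slow and $k+1<K$, then $s(u_k')\le3s_*$ by (12), provided that $e_*$ is small. Lemma 3.4 gives
$$\|v_{k+2}\|\le\big(\|DG^2(u_k)\|+Ce_k\big)\|v_k\|\le\big(1+Cd(u_k)+Ce_k\big)\|v_k\|. \tag{15}$$
The constants in (12) and (15) do not depend on $e_*$.

Going from left to right, split $\{0,\dots,K-1\}$ into single fast indices and pairs $\{k,k+1\}$ with $k$ slow. At most one index is left over.

If $\beta=0$, that is, $\kappa\le2$, then the middle factor in (15) is at most $q_1+Ce_*\le1$ for small $e_*$. Hence $\|v_K\|\le C\|v_0\|$, and (13) gives the second estimate.

Let $\beta>0$. By (12) and telescoping,
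$$\sum_{\rm slow}d(u_k)\le s_K+\sum_{\rm fast}s_k+C\sum_{\rm slow}e_k,$$
and the first two terms on the right are bounded. So (14) and (15) imply
$$\|v_K\|\le C\exp\Big(\sum_{\rm fast}\beta\log2+C_1\sum_{\rm slow}e_k\Big)\|v_0\|, \tag{16}$$
where $C_1$ does not depend on $e_*$. We may therefore require $C_1e_*\le\beta\log(4/3)$.

Choose $C_2$ such that $|z_{k+1}|_*\le C_2|z_k|_*^2$ for fast $k$, and put $\ell_k=-\log(C_2|z_k|_*)$. For small $t_0$, this sequence is positive and increasing, and $\ell_k=\log(1/t_k)+O(1)$. There are three kinds of indices in (16).

- If $k$ is fast, then $\ell_{k+1}\ge2\ell_k$.
- If $k$ is slow and $e_k>t_k^{1/2}$, then $t_{k+1}<t_k^{3/2}$, so $\ell_{k+1}\ge\frac43\ell_k$.
- The remaining slow indices satisfy $\sum e_k\le C$, by (10).

An index of either of the first two kinds contributes at most $\beta\log(\ell_{k+1}/\ell_k)$ to the exponent in (16). Hence $\|v_K\|\le C(\ell_N/\ell_0)^\beta\|v_0\|$. With (13), this proves the second estimate.

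Finally, if $f$ is quadratic, then $s_k>0$, $u_{k+1}=u_k'$ and $d(u_k)=s_{k+1}-s_k$ for all $k<N$. So (15) holds for all $k<K-1$ with $t_k$ in place of $e_k$. The product of these factors is bounded, and (13) gives the third estimate. □

We can now prove the main result.

**Theorem 3.1** *Let $0$ be a nonsingular local minimizer of $f$, and let $\nabla^2f$ be Lipschitz near $0$. For any parameters of the BTR Algorithm with Cauchy points, there exist $\delta_0\in\,]0,1[$ and $c,C>0$ such that the following assertions hold for $0<\varepsilon\le\delta\le\delta_0$.*

(i) *If $r\ge3$ and $\lambda_r>\lambda_1+\lambda_2$, then, with $\theta$ given by (1),*
$$c\,\delta^{1-\theta}\varepsilon^\theta\le\omega(\delta,\varepsilon)\le C\,\delta^{1-\theta}\varepsilon^\theta .$$

(ii) *For every other spectrum, with $\beta=\log_2\max\{1,\kappa-1\}$,*
$$\varepsilon\le\omega(\delta,\varepsilon)\le C\varepsilon\Big(\frac{\log\varepsilon}{\log\delta}\Big)^{\beta}.$$

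(iii) *If the spectrum is as in (ii) and $f$ is quadratic, then $\omega(\delta,\varepsilon)\le C\varepsilon$.*

*Proof* Taking $k=0$ shows that $\omega(\delta,\varepsilon)\ge\varepsilon$. By Lemma 3.1, the iterative sequences correspond, through $z=Ax$, to the orbits of $F$.

*The upper bounds.* For $h\in\,]0,1[$, let $\Pi_h(z)$ be $z$ minus its projection onto $\bar B(0,h)$. This map is nonexpansive, vanishes on $\bar B(0,h)$, and moves points by at most $h$.

Let $\|z_0\|\le\lambda_r\delta$. If $\|F^N(z_0)\|<h$, then $\operatorname{lip}(\Pi_h\circ F^N)(z_0)=0$. Otherwise, Lemma 3.5 bounds this number by $L_h$, where $L_h$ equals $C(\delta/h)^p$, $C(\log h/\log\delta)^\beta$ or $C$ in the cases (i), (ii), (iii), respectively. Thus $\Pi_h\circ F^N$ is $L_h$-Lipschitz on $\bar B(0,\lambda_r\delta)$ for every $N$, and
$$\omega(\delta,\varepsilon)\le C(h+L_h\varepsilon).$$
In case (i), take $h=\delta^{1-\theta}\varepsilon^\theta$ and use $p\theta=1-\theta$. In the other cases, take $h=\varepsilon$.

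*The lower bound in (i).* Choose eigenvalues $a<b$ with $P(a,b,\lambda_r)=p$. Let $\bar u\in E_a\oplus E_b$ be a unit vector whose two components have equal norms, and let $\bar v\in E_{\lambda_r}$ be a unit vector. At $\bar u$, we have $\mu=\mu'=(a+b)/2$, so
$$\sigma=\Big(\frac{b-a}{b+a}\Big)^2,\qquad\Lambda:=Q(\lambda_r)=\Big(\frac{2\lambda_r}{a+b}-1\Big)^2=\sigma^{-p}>1 .$$
Put $D=DG^2(\bar u)$ and $|v|=\|M_{\bar u}v\|$. By Lemma 3.2,
$$D\bar v=\Lambda\bar v,\qquad|\bar v|=1,\qquad|Dv|\le\Lambda|v|\quad\forall v. \tag{17}$$
Apply Lemma 3.1 at $t\bar u$ and then at $G(t\bar u)\ne0$. If $t>0$ and $\|w_i\|/t$ are small, we get $F^2(t\bar u)=\sigma t\bar u+O(t^2)$ and
$$\|F^2(t\bar u+w_1)-F^2(t\bar u+w_2)-D(w_1-w_2)\|\le C\Big(t+\frac{\|w_1\|+\|w_2\|}t\Big)\|w_1-w_2\|. \tag{18}$$

The ray through $\bar u$ need not be invariant under $F^2$. We construct an orbit that follows it, using the Lyapunov–Perron method. Choose $\nu\in\,]\sigma^2,\sigma[$ different from the moduli of the eigenvalues of $D$. Let $P_-$ and $P_+$ be the spectral projections of $D$ for the eigenvalues of modulus below and above $\nu$. Let $X$ be the Banach space of sequences $w=(w_k)_{k\ge0}$ with $\|w\|_X=\sup_k\nu^{-k}\|w_k\|<\infty$. The formula
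$$(Sw)_k=\sum_{i<k}D^{k-1-i}P_-w_i-\sum_{i\ge k}D^{k-1-i}P_+w_i,$$
with negative powers taken on the range of $P_+$, defines a bounded operator on $X$. It satisfies $(Sw)_{k+1}=D(Sw)_k+w_k$.

For small $\tau>0$ and $\|w\|_X\le\tau^{3/2}$, put
$$\mathcal N(w)_k=F^2(\tau\sigma^k\bar u+w_k)-\tau\sigma^{k+1}\bar u-Dw_k .$$
Since $\sigma^2<\nu$, we have $\|\mathcal N(0)\|_X\le C\tau^2$. Since $\nu<\sigma$, (18) shows that $\mathcal N$ is $C\tau^{1/2}$-Lipschitz. So, for small $\tau$, the map $S\circ\mathcal N$ is a contraction of the ball $\|w\|_X\le\tau^{3/2}$ into itself. Its fixed point gives an orbit of $F^2$ of the form
$$\zeta_k=\tau\sigma^k\bar u+w_k,\qquad\|w_k\|\le\tau^{3/2}\nu^k .$$

Now fix a small $\chi\in\,]0,1[$, and let $0<\varepsilon_1\le\chi\tau$. Let $N\geq 0$ be the largest integer with $\varepsilon_1\Lambda^N\le\chi\tau\sigma^N$. Write the $F^2$-orbit of $\zeta_0+\varepsilon_1\bar v$ as $\zeta_k+\varepsilon_1\Lambda^kv_k$, so that $v_0=\bar v$. If $k<N$ and $|v_k|\le2$, then (17) and (18) give
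$$|v_{k+1}-\bar v|\le|v_k-\bar v|+C\tau^{1/2}(\nu/\sigma)^k+C\chi(\sigma/\Lambda)^{N-k}.$$
The sum of the error terms over $k<N$ is at most $C(\tau^{1/2}+\chi)$, which is below $1/2$ for small $\tau$ and $\chi$. By induction, $|v_k-\bar v|\le1/2$ for all $k\le N$. In particular, $\|v_N\|\ge1/2$.

The maximality of $N$ and the identity $\Lambda=(\Lambda/\sigma)^{1-\theta}$ now give
$$\|\varepsilon_1\Lambda^Nv_N\|\ge\frac{\varepsilon_1}{2\Lambda}\Big(\frac{\chi\tau}{\varepsilon_1}\Big)^{1-\theta}.$$
Take $\tau=\lambda_1\delta/3$ and $\varepsilon_1=\chi\lambda_1\varepsilon/3$. The points $x_0=A^{-1}\zeta_0$ and $y_0=A^{-1}(\zeta_0+\varepsilon_1\bar v)$ lie in $\bar B(0,\delta)$ and are at most $\varepsilon$ apart, while $\|x_{2N}-y_{2N}\|\ge c\,\delta^{1-\theta}\varepsilon^\theta$. □

**Corollary 3.1** *Let $y_*=3.591\ldots$ be the root of $y\log y=1+y$. Under the assumptions of Theorem 3.1,*
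$$\omega(\delta,\varepsilon)\le C\varepsilon^{\,y_*/(y_*+\kappa)}\qquad(0<\varepsilon\le\delta\le\delta_0).$$
*This exponent is asymptotically best possible: for the spectrum $\{1,\,2\kappa/(1+y_*),\,\kappa\}$, one has $\kappa\theta\to y_*$ as $\kappa\to\infty$.*

*Proof* If $p=0$, assertion (ii) allows any exponent less than $1$. Let $p>0$, and normalize $\lambda_1=1$. Since $\log\frac{b+1}{b-1}\ge2/b$, the substitution $y=2\kappa/b-1$ gives
$$P(1,b,\kappa)\le\frac b2\log\Big(\frac{2\kappa}b-1\Big)=\kappa\,\frac{\log y}{1+y}\le\frac\kappa{y_*}.$$
The last inequality is an equality at $y=y_*$. So $\theta\ge y_*/(y_*+\kappa)$. For $b=2\kappa/(1+y_*)\to\infty$, the ratio of the two sides of the first inequality tends to $1$. □

The next example shows that the logarithmic factor in (ii) cannot be reduced for any of the spectra concerned.

*Example 3.1* Let $A\succ0$ have $\kappa>2$. Multiplying $f$ by a positive number does not change the iteration, so assume $\lambda_1=1$. Take unit vectors $\bar u\in E_1$ and $\bar v\in E_\kappa$, and put
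$$f(x)=\tfrac12\langle Ax,x\rangle+\tfrac13\langle x,\bar u\rangle^3 .$$
The plane of the points $\xi\bar u+\zeta\bar v$ is invariant under $T$. In the coordinates $(\xi,\zeta)$, the gradient is $(\xi+\xi^2,\kappa\zeta)$ and the Hessian is $\operatorname{diag}(1+2\xi,\kappa)$. If $\xi>0$ is small and $|\zeta|\le\xi^2$, the Rayleigh quotient of the Hessian at the gradient is $1+2\xi+O(\xi^2)$. The next iterate is therefore
$$\xi_+=\xi^2(1+O(\xi)),\qquad\zeta_+=-(\kappa-1)\zeta\,(1+O(\xi)).$$

The sequence started at $(\delta/2,0)$ stays on the first axis. Let $(\xi_k,\zeta_k)$ be the sequence started at $(\delta/2,\varepsilon/2)$. As long as $|\zeta_k|\le\xi_k^2$, we have $\xi_k^2/2\le\xi_{k+1}\le\xi_k/2$, and $|\zeta_k|$ increases. So there is a first index $N$ with $|\zeta_N|>\xi_N^2$, and
$$c\,\varepsilon(\kappa-1)^N\le|\zeta_N|\le C\varepsilon(\kappa-1)^N,\qquad\xi_N\ge(\delta/4)^{2^N}\ge\delta^{2^{N+1}} .$$
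For small $\delta$, we have $C(\kappa-1)^N\le\delta^{-(N+1)}\le\delta^{-2^N}$. Hence $\varepsilon\ge\delta^{5\cdot2^N}$, that is, $2^N\ge\frac15\log\varepsilon/\log\delta$. Since $\kappa-1=2^\beta$,
$$\omega(\delta,\varepsilon)\ge|\zeta_N|\ge c\,\varepsilon\Big(\frac{\log\varepsilon}{\log\delta}\Big)^\beta .$$

The theorem of Muoi and Yen needs only a continuous Hessian. Our last example shows that no Hölder estimate holds in that generality, however close $\kappa>1$ is to $1$.

*Example 3.2* Fix $\alpha\in\,]0,1[$ and $\kappa>1$. Put $A=\operatorname{diag}(1,\kappa)$, $q=\frac{\kappa-1}{\kappa+1}$ and $\bar x_k=q^k(\kappa,(-1)^k)$. This is an orbit of $T$ for the quadratic function $\frac12\langle Ax,x\rangle$, and the Rayleigh quotient of $A$ at each gradient $A\bar x_k$ is $\bar\mu=(1+\kappa)/2$.

Let $r_k=c_1q^k$, with $c_1>0$ so small that the balls $\bar B(\bar x_k,2r_k)$ are disjoint and avoid $0$. Let $\psi(v)=\varphi(v)\|v\|^{2+\alpha}$, where $\varphi$ is smooth, equals $1$ on $\bar B(0,1)$, and vanishes outside $\bar B(0,2)$. Define
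$$f(x)=\tfrac12\langle Ax,x\rangle+\sum_{k\ge0}r_k^{2+\alpha}\,\psi\Big(\frac{x-\bar x_k}{r_k}\Big).$$
The series converges in $C^2$. The Hessians of its terms have disjoint supports and a common $\alpha$-Hölder constant. So $\nabla^2f$ is $\alpha$-Hölder, and $0$ is a nonsingular local minimizer with Hessian $A$. The added terms do not change the gradient or the Hessian at $\bar x_k$. Hence $T(\bar x_k)=\bar x_{k+1}$ for this $f$ as well.

Let $\|v\|^{1-\alpha}\le c_2q^k$, with $c_2>0$ small. Then $\|v\|\le r_k$, and
$$\nabla^2f(\bar x_k+v)\succeq A+2\|v\|^\alpha I,\qquad\nabla f(\bar x_k+v)=A\bar x_k+O(\|v\|).$$
The Rayleigh quotient of this Hessian at this gradient is at least
$$\bar\mu+2\|v\|^\alpha-Cq^{-k}\|v\|\ge\bar\mu+\|v\|^\alpha.$$
It follows that, for some $c_3\in\,]0,1[$,
$$\|T(\bar x_k+v)-\bar x_{k+1}\|\ge cq^k\|v\|^\alpha-C\|v\|\ge c_3q^k\|v\|^\alpha. \tag{19}$$

Fix a small $\delta$ and an index $j$ with $\|\bar x_j\|\le\delta/2$. For $\varepsilon\le\delta/2$, start one sequence at $\bar x_j$ and another at distance $\varepsilon$ from it. By Lemma 3.1, both are orbits of $T$. Let $D_i$ be their distance after $i$ steps, and put
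$$N=\Big\lceil\frac{\log\log(1/\varepsilon)}{\log(1/\alpha)}\Big\rceil,\qquad\text{so that}\quad\varepsilon^{\alpha^N}\ge e^{-1}.$$
Either $D_i^{1-\alpha}>c_2q^{j+i}$ for some $i<N$, or (19) applies $N$ times and gives
$$D_N\ge(c_3q^{j+N})^{1/(1-\alpha)}\varepsilon^{\alpha^N}.$$
In both cases,
$$\omega(\delta,\varepsilon)\ge c\,q^{(j+N)/(1-\alpha)}\ge c_\delta\,\big(\log(1/\varepsilon)\big)^{-\frac{\log q}{(1-\alpha)\log\alpha}},$$
where $c_\delta>0$ does not depend on $\varepsilon$. Thus $\omega(\delta,\varepsilon)$ is not $O(\varepsilon^t)$ for any $t>0$.

## 4 Conclusions

Near a nonsingular minimizer with Lipschitz Hessian, the local stability of the BTR Algorithm with Cauchy points extends to a Hölder estimate between any two iterative sequences. If $\lambda_r>\lambda_1+\lambda_2$, the best exponent is (1) for every such objective function. For quadratic functions, a Lipschitz estimate holds exactly when no eigenvalue exceeds the sum of two other distinct eigenvalues. With a Hessian that is only Hölder continuous, no Hölder estimate need hold.

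These are worst-case statements. The initial points in our lower bounds are specially placed, and the constants depend on $f$. It would be interesting to describe the separation for random initial points, and to find the corresponding exponent for projected Cauchy steps in constrained problems.
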